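# One Coloring for Every Switching Cost: Identifying Dynamic Communities at All Time Scales

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic communities can be identified in two stages. The observed groups are first colored by community, and each individual is then assigned to communities over time so as to minimize the costs of switching, absence and visiting. The switching cost sets the time scale of the analysis, and it is rarely known. We show that the first stage does not need it. We give a deterministic polynomial-time algorithm that colors the groups online, without being told any costs. For every interpretation of the data with $S$ switches and $E$ absences and visits, this one coloring extends to the individuals with $O(S)$ switches and $O(E)$ absences and visits. Individuals may be unobserved at any time. Hence, when the absence and visit costs are within a constant factor of each other, the coloring is a constant-factor approximation for all switching costs simultaneously. In general the factor is at most linear in the imbalance between these two costs, and no single coloring can achieve a sublinear dependence in the worst case.

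**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory.

**Keywords:** Community Identification, Online Algorithms, Simultaneous Approximation.

## 1. INTRODUCTION

A record of a social population tells us who gathered with whom at each time. It does not tell us which gatherings belong to the same community, and the answer appears to depend on the time scale. Suppose that two herds trade members one at a time until they have traded all of them. A daily observer sees two herds that each changed gradually. A yearly observer sees two herds that never changed, and gives them the opposite names.

Methods for dynamic communities, beginning with frameworks such as [1], must settle such conflicts. They commonly use a parameter: a weight on temporal smoothness [3], a similarity threshold [8], or a length of history [11]. GraphScope [12] removes the parameter by minimizing a description length, which yields one segmentation of the data. In the framework of Tantipathananandh, Berger-Wolf and Kempe [14], an individual pays $\alpha$ to switch communities, $\beta_1$ to be absent from a gathering of its own, and $\beta_2$ to visit another. Here the time scale is the ratio of $\alpha$ to the other costs.

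Tantipathananandh and Berger-Wolf [13] gave the first approximation guarantee for this objective. Their algorithm colors the groups by a path cover, without looking at the costs. The costs enter afterwards, in a dynamic program that colors each individual separately. An analyst can thus name the communities once and examine them at any time scale. However, the guarantee is $\max\{2,2\alpha/\beta_1,4\alpha/\beta_2\}$, which deteriorates as affiliations become more durable. The loss is real, even after the dynamic program (Section 4.1). General correlation clustering [5] gives a factor logarithmic in the input size, but its communities change with the costs. It is not evident that one coloring good for all $\alpha$ exists at all.

In this paper, we show that it exists and can be computed deterministically as the groups arrive. Our coloring preserves, up to an absolute constant, the entire trade-off between the number of switches and the total number of absences and visits (Theorem 10). For positive costs, with $\mu_k=\min\{\alpha,\beta_k\}$, the resulting approximation factor is
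$$O(\max\{\mu_1/\mu_2,\ \mu_2/\mu_1\}).$$
This is never worse than the factor of [13] by more than a constant, and it is an absolute constant whenever $\beta_1=\beta_2$. The dependence on the imbalance is optimal for a single coloring (Proposition 12). Only the groups are colored online. The individuals are colored afterwards, as in [13].

The goal of one solution for all cost functions comes from network design, where Goel and Estrin [6] posed it and Goel and Post [7] achieved a constant factor. Their method selects the relevant scales after seeing the whole input, which an online algorithm cannot do. Gupta et al. [9] obtained polylogarithmic guarantees for an online version of that problem. We also borrow three standard ideas: tracking communities by Jaccard similarity [8], summarizing the past at geometric scales [4], and the covering argument behind the Hardy–Littlewood maximal inequality.

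## 2. PRELIMINARIES

### 2.1 Notations and Definitions

We use the model of [13]. There are $n$ individuals and $T$ time steps. At time $t$ we observe a collection $H_t$ of disjoint nonempty *groups*, which need not cover everyone. Let $N$ be the total number of groups.

A coloring of the groups is *valid* if groups of the same time step have distinct colors. An *interpretation* $\chi$ extends a valid coloring by giving every individual a color at every time. An individual *switches* if its colors at consecutive times differ. It *visits* if its group has a color other than its own. It is *absent* if a group that does not contain it has its current color. Absences and visits are *errors*. We write $S(\chi)$ and $E(\chi)$ for the numbers of switches and errors.

The errors of an individual at one time can be *repaired* with at most two extra switches. We recolor it at that time with the color of its group, or with an unused color if it is unobserved.

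For nonempty sets we use the Jaccard distance in percent,
$$d(A,B)=100\,|A\triangle B|/|A\cup B|,$$
which is a metric [10]. "Within 24" means at distance at most 24. Sets within 60 of each other have sizes within a factor $5/2$. All constants hidden in $O(\cdot)$ are absolute.

We use the following **covering fact**. Let $U,B$ be finite sets of integers. If every element of $U$ lies in an interval $J$ with $|U\cap J|\le\lambda|B\cap J|$, then $|U|\le2\lambda|B|$. Indeed, a minimal family of such intervals covering $U$ covers no point more than twice.

### 2.2 Problem Formulation

An interpretation costs $\alpha$ per switch, $\beta_1$ per absence and $\beta_2$ per visit. The MINIMUM COMMUNITY INTERPRETATION problem asks for the least cost $\mathrm{OPT}$. For a valid coloring $\varphi$ of the groups, let $\mathrm{cost}(\varphi)$ be the least cost of an extension. Dynamic programming finds this extension in polynomial time [13, 14].

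We seek one $\varphi$ for which $\mathrm{cost}(\varphi)$ is close to $\mathrm{OPT}$ under many cost settings at once. An algorithm is *online* if it fixes the colors of $H_t$ before reading $H_{t+1}$.

## 3. APPROXIMATION ALGORITHM

The algorithm gives each group a level. A group of level $r$ stands for about $2^r$ recent, nearly identical gatherings. Each color remembers its past as a stack of groups of decreasing levels, and a new group inherits its color from a similar group of higher level. An inherited color is easier to keep than to acquire.

For a given $\alpha$, the analysis follows the groups of level above roughly $\log_2\alpha$. It shows that these rarely change color, and that most groups of lower level agree with them.

### 3.1 Serial Sequences

List the groups in order of time, breaking ties arbitrarily, and give each its own time step. We call the result the *serial sequence*. We identify groups with their positions $1,\dots,N$ and write intervals of groups as $(u,v]$ and so on.

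From a coloring $\varphi_0$ of the serial sequence we obtain a valid coloring $\varphi$ of the input. Whenever several groups of one $H_t$ share a color, each of them instead receives a color used nowhere else.

**Proposition 1.** *Suppose that for every $\alpha\ge1$ and every serial interpretation $\chi$, some extension $\chi'$ of $\varphi_0$ satisfies*
$$\alpha S(\chi')+E(\chi')\le C_0\,(\alpha S(\chi)+E(\chi)).\tag{1}$$
*Then for every interpretation of the input with $S$ switches and $E$ errors, some extension of $\varphi$ has at most $12C_0S$ switches and $12C_0E$ errors.*

*Proof.* The given interpretation yields a serial one with no more switches or errors. Take $\chi'$ from (1). At time $t$, give each individual its color at the first group of $H_t$. Time steps without groups can be filled in without adding switches.

Consider an individual that does not switch inside $H_t$ under $\chi'$. If at most one group of $H_t$ had its color, its errors are unchanged. If several did, it had at least one absence, and now it has at most one error. An individual that does switch inside $H_t$ has at most two errors at time $t$, which we charge to that switch. So for every $\alpha\ge1$, some extension of $\varphi$ has $S'$ switches and $E'$ errors with
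$$\alpha S'+E'\le3C_0(\alpha S+E).$$

If $E\ge S>0$, choose $\alpha=E/S$. If $S=0$, choose $\alpha>3C_0E$, which forces $S'=0$. If $E<S$, choose $\alpha=1$ and repair all errors. □

### 3.2 Approximation via Stacks

#### 3.2.1 Levels

For $\ell\ge1$, the *window* $W_\ell(g)$ consists of the last $2^\ell$ groups before $g$ that are within 52 of $g$, or all of them if there are fewer. Its members within 2 of $g$ are the *$\ell$-supporters* of $g$. We call $g$ *$\ell$-steady* if it has at least $2^{\ell-1}$ of them.

The *level* $r(g)$ is the largest $r\ge1$ such that

- $g$ is $\ell$-steady for all $1\le\ell\le r$, and
- no member of $W_r(g)$ within 24 of $g$ has level at least $r$.

If there is no such $r$, then $r(g)=0$.

#### 3.2.2 Algorithm Description

Every color has a stack, initially empty. A group is *live* while it is on a stack. To *erase* a group is to pop it together with everything above it. All groups popped in this way are *removed*.

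While $g$ is being processed, $\mathrm{use}(c)$ is the number of earlier groups of color $c$. For an earlier group $P$, $\mathrm{age}(P)$ is the number of groups in $(P,g)$ with the color of $P$.

**Algorithm 1** STACKCOMMUNITIES (SC)

```
 1: for each group g of the serial sequence, in order, do
 2:   compute r(g)
 3:   for round ℓ = 0, ..., r(g)+1 do
 4:     erase every live group within 24 of g whose level is below ℓ
 5:     P ← the latest live group within 24 of g, if any
 6:     if P exists, d(g,P) ≤ 6 and age(P) ≤ 8·2^ℓ then
 7:       c ← the color of P                                  (Adopt)
 8:     else if ℓ > 0 and either
            the stack of c has a top Q with d(g,Q) ≤ 18, age(Q) ≤ 16·2^ℓ,
            or the stack of c is empty and use(c) ≤ 16·2^ℓ, then
 9:       leave c unchanged                                   (Keep)
10:     else c ← a new color                                  (New)
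11:   end for
12:   φ0(g) ← c; push g on the stack of c
13: end for
```

After each $H_t$ the algorithm outputs the colors $\varphi$ of Section 3.1. Internally it continues to use $\varphi_0$. It is deterministic and online. Levels are at most $1+\log_2N$, so it runs in time $O(N^2(n+\log N))$.

The *base* of a round is the top of the stack of $c$ at the end of the round, if that stack is nonempty. The base of the last round of $g$ is the *parent* of $g$. While a group is live, every later group of its color is its descendant.

**Proposition 2.**

*(a) The base of round $\ell$ of $g$ is within 18 of $g$ and has level at least $\ell$. In an Adopt round it is $P$.*

*(b) Levels strictly decrease up each stack, so round $\ell$ removes only groups of level below $\ell$.*

*(c) If $P$ is the parent of $z$, then $(P,z]$ contains at most $33\cdot2^{r(z)}$ groups of their color, and at least $2^{r(z)-1}$ groups within 2 of $z$.*

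*Proof.* We use induction on time. In an Adopt round, a live child of $P$ would be later than $P$ and within $6+18$ of $g$. So $P$ is on top. Every base is within 18 of $g$ and has survived line 4. This gives (a), and (b) follows by applying (a) to round $r(g)+1$.

The first bound in (c) follows from the age test of the last round. For the second, $z$ itself suffices if $r(z)=0$. Otherwise the definition of levels gives $P\notin W_{r(z)}(z)$. So this window, with all its supporters, lies after $P$. □

### 3.3 Performance Analysis

#### 3.3.1 Periods

A *period* is a pair $(x,I)$, where the *center* $x$ is a nonempty set of individuals and $I$ is an interval. A group $g\in I$ is

- *good* if $d(g,x)\le1$,
- *noisy* if $1<d(g,x)\le60$,
- *central* if $d(g,x)\le3$.

Let $\nu(J)$ count the noisy groups in an interval $J\subseteq I$.

**Lemma 3.** *Let $J\subseteq I$ be an interval and let $\ell\ge0$.*

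*(a) If $J$ has at least $2^{\ell+1}$ good groups and $\nu(J)<2^{\ell-1}$, then $J$ contains a group within 25 of $x$ of level at least $\ell$.*

*(b) Let $J$ end at a group $v$ within 51 of $x$, with $r(v)\ge\ell$ and $\nu(J)<2^{\ell-1}$. If $J$ starts at position 1 or has at least $2^\ell$ good groups before $v$, then $v$ is central.*

*(c) Let $J$ start at a central group $u$ that is still live after all of $J$ is processed. Then at most $265\,\nu(J)$ groups of $J$ have the color of $u$ and are not good.*

*Proof.* Parts (a) and (b) are immediate for $\ell=0$, so assume $\ell\ge1$ in them.

(a) At least $2^\ell$ good groups $g$ have $2^\ell$ or more good groups before them in $J$. For such $g$ and $1\le k\le\ell$, the window $W_k(g)$ is full, lies in $J$, and consists of good and noisy groups. If $g$ is not $k$-steady, then the interval from the start of this window to $g$ has no more good groups than noisy ones. By the covering fact, at most $2\nu(J)<2^\ell$ of these groups $g$ fail for some $k$. So one of them is $k$-steady for all $k\le\ell$. Either it has level at least $\ell$, or some member of $W_\ell(g)$ within 24 of it does.

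(b) Every good group is within 52 of $v$, so $W_\ell(v)\subseteq J$. The $\ell$-supporters of $v$ are within 53 of $x$, and there are more than $\nu(J)$ of them. So one is good, and $d(v,x)\le3$.

(c) Let $g\in J$ have the color of $u$ and not be central. On the line of descent from $u$ to $g$, let $z$ be the first group that is not central, and let $P$ be its parent. Then $3<d(z,x)\le21$, so every group of $J$ within 2 of $z$ is noisy. By Proposition 2(c), the interval $(P,g]$ has at least $2^{r(z)-1}$ noisy groups. Summing along the line of descent, it has at most $66\cdot2^{r(z)}$ groups of the color of $u$. By the covering fact there are at most $264\,\nu(J)$ such $g$. Central groups that are not good are noisy, and add at most $\nu(J)$. □

#### 3.3.2 Runs

Fix a period and an integer $j\ge0$ with $\nu(I)\le2^{j-8}$. A group is *heavy* if its level is at least $j$.

The *warm-up* of the period is empty if $I$ starts at position 1. Otherwise it is the part of $I$ up to and including the $2^j$-th good group, or all of $I$ if there are fewer. The *run* consists of the heavy groups of $I$ that come after the warm-up and are within 51 of $x$.

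By Lemma 3(b), run groups are central, so they are within 6 of each other. Rounds $\ell\ge j$ of run groups are *heavy rounds*. The base of a heavy round is heavy and within 21 of $x$. Hence it is in the run or precedes the whole run.

**Lemma 4.**

*(a) The live run groups always occupy consecutive places on one stack.*

*(b) By round $\ell$, a run group has removed exactly those previously live run groups whose level is below $\ell$. Any other group of $I$ that removes a run group removes all live ones, and erases only groups farther than 27 from $x$.*

*(c) If some run group is live after the erasures of a heavy round, then the round adopts the latest such group.*

We call the second event in (b) an *eviction*.

*Proof.* We use induction on time. The first claim of (b) follows from line 4 and Proposition 2(b). Any other group of $I$ that removes a run group is heavy, so it is farther than 51 from $x$. It therefore erases only groups farther than 27 from $x$. One of these lies below a live run group, and by (a) below all of them.

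For (c), consider round $\ell$ of $h$, and let $u$ be the latest live run group after the erasures. There has been no eviction since $u$. No run group in $(u,h)$ has level at least $\ell$, because the last such group would still be live. Parts (a) and (c) of Lemma 3 give
$$\mathrm{age}(u)\le2^{\ell+1}+265\cdot2^{j-8}\le4\cdot2^\ell.$$
A later live group within 24 of $h$ would be heavy and so would belong to the run. Thus $P=u$, and the round adopts it.

Applying (c) to the last round of $h$ shows that pushing $h$ preserves (a). Pops also preserve (a), during $I$ or later. □

We record a variant of this estimate. Let $J\subseteq I$ start at a run group and contain no eviction. Suppose that all run groups of $J$ have color $c$, and that all but possibly the first have level below $\ell$, where $\ell\ge j$. Then
$$J\text{ contains at most }4\cdot2^\ell\text{ groups of color }c.\tag{2}$$
Indeed, $J$ has at most $2^{\ell+1}$ good groups by Lemma 3(a). For the others, cut $J$ before each run group and apply Lemma 3(c) to the pieces.

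The *name* of the period at $g\in I$ is the color of the latest run group at or before $g$, provided that this group is live after $g$ is processed. Otherwise the name is $\bot$, a color that no group has. We call $g$ a *mismatch* if it is good and its color differs from the name, or if it is not good and its color equals the name.

**Lemma 5.** *A period with $f$ evictions has $O(2^j(1+f))$ mismatches.*

*Proof.* Apply Lemma 3(c) to each stretch in which one run group supplies the name. It shows that at most $265\,\nu(I)$ mismatches are not good.

Set aside the first $4\cdot2^j$ good groups. For any other good $g$ and $0\le\ell\le j$, let $J_\ell$ be the shortest interval ending at $g$ with $4\cdot2^\ell$ good groups. By the covering fact, all but $2^{11}\nu(I)=O(2^j)$ of these $g$ satisfy
$$\nu(J_\ell)\le2^{\ell-8}\quad\text{for all }\ell\le j.$$

Fix such a $g$. Let $u_\ell$ be the latest group at or before $g$ that is within 51 of $x$ and has level at least $\ell$. By Lemma 3(a), $u_\ell$ exists and lies in the shortest interval ending at $g$ with $2^{\ell+1}$ good groups. By Lemma 3(b), it is central. Note that $u_0=g$ and that $u_j$ is the latest run group.

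If $u_j$ is not live after $g$, then $g$ is among the first $2^{j+1}$ good groups following an eviction. This accounts for at most $2^{j+1}f$ groups.

Otherwise we show, by downward induction on $\ell$, that $u_\ell$ has the color of $u_j$ and is live after $g$. Suppose that $u_\ell\ne u_{\ell+1}$. Then $u_\ell$ is the later of the two and has level exactly $\ell$. In its last round, line 5 selects $u_{\ell+1}$. This group is within 6, and by Lemma 3(c) its age is at most
$$2^{\ell+2}+265\cdot2^{\ell-7}\le8\cdot2^{\ell+1}.$$
So $u_{\ell+1}$ becomes the parent of $u_\ell$. The parent stays live through $g$. A group of $(u_\ell,g]$ that erased $u_\ell$ itself would have level at least $\ell$ and be within 27 of $x$, contrary to the choice of $u_\ell$. This completes the induction, and $g=u_0$ is not a mismatch. □

To count changes of name, we divide the sequence of heavy rounds into *spells*. A spell starts at the first heavy round, at the first heavy round after each eviction, and at every heavy round that ends with a different color than the previous heavy round. Its *type* is that of its first round: Adopt, Keep or New.

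**Lemma 6.** *Let a spell of color $c$ start in round $\ell_0$ of $h_0$.*

*(a) No run group is live after the erasures of this round. If the type is Keep, then $\ell_0=j$, and the spell is the first one or follows an eviction.*

*(b) Suppose that the next spell starts in round $\ell$ of $h$, with no eviction in between. Then $\ell\ge\max\{\ell_0,j+1\}$, and that round begins with color $c$. All run groups in $[h_0,h)$ have level below $\ell$. At most $4\cdot2^\ell$ groups of $[h_0,h)$ have color $c$, and none of them is live after the erasures of that round.*

*(c) If the first round of the spell has no base, then no eviction ends the spell, and the next spell, if any, has type Adopt.*

*Proof.* By Lemma 4, a heavy round that leaves a run group live continues the current spell. In particular, this holds for round $j$ of every run group except the first, unless an eviction has occurred since the previous run group. A Keep round with $\ell>j$ also continues the spell. This proves (a). In (b) it shows that $\ell>j$, so the round begins with color $c$.

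If a run group in $[h_0,h)$ had level at least $\ell$, the last such group would survive the erasures, contrary to (a). If $h=h_0$, then $\ell>\ell_0$. Otherwise $\ell>r(h_0)\ge\ell_0-1$. The count follows from (2). Every group of color $c$ in $[h_0,h)$ is a run group or descends from one, so it has been removed. This proves (b).

In (c), the lowest live run group is at the bottom of its stack throughout the spell, so it cannot be evicted. At $h_0$ we have $\mathrm{use}(c)=0$ for type New, and $\mathrm{use}(c)\le16\cdot2^j$ for type Keep. By (b), when the next spell starts, the stack of $c$ is empty and
$$\mathrm{use}(c)\le16\cdot2^j+4\cdot2^\ell\le16\cdot2^\ell.$$
So Keep is available, and only Adopt can change the color. □

#### 3.3.3 Epochs

Now fix $\alpha\ge1$ and a serial interpretation $\chi$ with $S$ switches and $E$ errors. Set $j=8+\lceil\log_2\alpha\rceil$.

For a color $a$ of $\chi$, let $M_a(g)$ be the set of individuals of color $a$ at $g$. Define
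$$e_a(g)=\begin{cases}|g\triangle M_a(g)|&\text{if }\chi(g)=a,\\ |g\cap M_a(g)|&\text{otherwise.}\end{cases}$$
Each absence is counted once and each visit twice, so $\sum_{a,g}e_a(g)\le2E$.

For each $a$, cut $[1,N]$ greedily into intervals. An interval starting at $s$ has center $x=M_a(s)$. It extends as long as community $a$ has had at most $|x|/400$ arrivals and departures since $s$ and, if $x\ne\emptyset$, the interval has at most $2^{j-8}$ noisy groups.

The resulting periods with nonempty centers are the *epochs*. Outside its epochs, a community is empty. An epoch is *permanent* if its interval is $[1,N]$, and *transient* otherwise.

During an epoch we have $d(M_a(g),x)\le1/4$. Different communities are disjoint, so
$$\text{distinct epochs with centers within 99 have disjoint intervals.}\tag{3}$$

**Lemma 7.**

*(a) The sum of $|x|\,\nu(I)$ over all epochs is $O(E)$.*

*(b) The groups that are good for no epoch have total size $O(E)$.*

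*(c) The centers of the transient epochs have total size $O(S+E/\alpha)$.*

*Proof.* A noisy group $g$ is at distance between $3/4$ and $61$ from $M_a(g)$. So both $|g\triangle M_a(g)|$ and $|g\cap M_a(g)|$ are $\Omega(|x|)$, which gives (a).

If $g$ is good for no epoch and $a=\chi(g)$, then $M_a(g)$ is empty or farther than $3/4$ from $g$. So $e_a(g)=\Omega(|g|)$, which gives (b).

There are $2S$ arrivals and departures in all. An epoch that ends before $N$ either has $\nu(I)=2^{j-8}\ge\alpha$, or sees more than $|x|/400$ arrivals and departures by the start of the next interval. With (a), such epochs contribute $O(S+E/\alpha)$. Any other transient epoch is the last of its community. Its center is no larger than the center of the preceding interval plus the intervening arrivals. This gives (c). □

#### 3.3.4 Changes of Name

Every epoch has a run, defined with the common value $j$. By (3), these runs are disjoint. A heavy group that is in no run is a *stray*. A *bundle* is a run or a single stray. The members of a bundle are within 6 of each other, and its live members are consecutive on one stack.

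We *charge* a bundle $D$ to an epoch if

- $D$ is not the run of that epoch,
- some member of $D$ is the base of one of its heavy rounds, and
- $D$ has no live member at the end of the epoch.

In this case $D$ lies within 27 of the center. If $D$ is a run, then by (3) its own epoch has already ended and is transient. So $D$ loses its last live member for good at a definite moment of the epoch to which it is charged. By (3) again, **each bundle is charged at most once**.

**Lemma 8.** *An epoch to which $F$ bundles are charged has at most $F$ evictions and at most $3F+4$ spells.*

*Proof.* Consider an eviction. The lowest live run group has a parent, which lies in another bundle $D$. Since $D$ is within 27 of the center, the evicting group erases no member of $D$. It must therefore erase a group below all live members of $D$. So it removes them all, and $D$ is charged. Hence there are at most $F$ evictions.

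Next, let a spell of color $c$ start by adopting $P$ in round $\ell_0$ of $h_0$. By Lemma 6(a), the bundle $D$ of $P$ is not the current run. Suppose that the next spell starts in round $\ell$ of $h$. We claim that $D$ has no live member after the erasures of this round.

Suppose otherwise, and let $Q$ be the latest live member. When $P$ was adopted it was on top of the stack of $c$, and everything from $Q$ up to $P$ belonged to $D$. We derive a contradiction in three steps.

*No eviction ended the spell.* At such an eviction, the parent of the lowest live run group precedes $h_0$. So it lies between $Q$ and $P$ on the stack, inclusive, and belongs to $D$. By the first paragraph, $Q$ would have been removed. Thus Lemma 6(b) applies, and $Q$ is now on top of the stack of $c$. Moreover,
$$d(h,Q)\le d(h,h_0)+d(h_0,P)+d(P,Q)\le18.$$

*The round cannot adopt a group $P'\ne Q$.* Such a $P'$ would be later than $Q$, heavy, and within 6 of $h$. It is not in the current run, so it precedes $h_0$. It was therefore live and within 12 of $h_0$ when $P$ was selected. Hence $P'\in(Q,P]$, and $D$ is a run. Since $P'$ is within 18 of $P$, it is within 21 of the center of that run, and so belongs to $D$. This contradicts the choice of $Q$.

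*Keep is available.* We first show that no member of $D$ in $(Q,P]$ has level at least $\ell$. Otherwise let $v$ be the last one. Since $Q$ stayed live, the epoch of $D$ had no eviction in $(Q,P]$. By Lemma 4 for that epoch, $v$ is $P$ or an ancestor of $P$. So $v$ was live when $P$ was adopted. Since then, groups of the current run have removed only groups of level below $\ell$. Any other group that removed $v$ would have caused an eviction. So $v$ is still live, contrary to the choice of $Q$.

Thus (2), applied in the epoch of $D$ if $Q\ne P$, bounds the number of groups of color $c$ in $(Q,P]$ by $4\cdot2^\ell$. Adding those in $(P,h_0)$ and in $[h_0,h)$ gives
$$\mathrm{age}(Q)\le4\cdot2^\ell+8\cdot2^{\ell_0}+4\cdot2^\ell\le16\cdot2^\ell.$$
The round therefore ends with color $c$ and starts no spell. This contradiction proves the claim.

By the claim, there are at most $F+1$ spells of type Adopt. By Lemma 6(a), there are at most $F+1$ of type Keep. By Lemma 6(c), there are at most $F+2$ of type New. □

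**Lemma 9.** *The sum of $|x|(1+F)$ over the transient epochs is $O(S+E/\alpha)$.*

*Proof.* The members of a charged bundle have size $\Theta(|x|)$, and each bundle is charged at most once. By Lemma 7(c), it suffices to show that the charged strays have total size $O(S+E/\alpha)$.

Let $w$ be a $j$-supporter of a stray $z$. Suppose that $w$ is good for an epoch and comes after its warm-up. Since $z$ is within 3 of the center but is not in the run, the epoch ends before $z$. All its good groups from $w$ onward lie in $W_j(z)$.

It follows that every $j$-supporter of a stray is good for no epoch, or is among the first $2^j$ or last $2^j$ good groups of a transient epoch. By Lemma 7, these groups have total size $O(\alpha S+E)$.

We claim that $w$ is a $j$-supporter of at most two charged strays. Suppose that it supports $z_1<z_2<z_3$. These are within 4 of each other, and $z_i\in W_j(z_{i+1})$ for $i=1,2$. The definition of levels gives $r(z_i)<r(z_{i+1})$. So $z_i$ is not live after $z_{i+1}$.

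Being charged, $z_i$ was therefore a base for some run group $h_i\in(z_i,z_{i+1})$. The center of the epoch of $h_i$ is within 25 of all three strays. Since $z_2$ is a stray, the epoch of $h_1$ ends before $z_2$. By (3), the epoch of $h_2$ begins after that one ends. Its warm-up places $2^j$ groups within 26 of $z_3$ in the interval $(w,z_3)$. This contradicts $w\in W_j(z_3)$ and proves the claim.

Each stray $z$ has at least $2^{j-1}\ge\alpha$ such supporters, all of size $\Theta(|z|)$. Hence $\alpha\sum|z|=O(\alpha S+E)$, where the sum is over the charged strays. □

#### 3.3.5 The Approximation Guarantee

**Theorem 10.** *There is an absolute constant $C$ with the following property. On every input, Algorithm SC produces a valid coloring $\varphi$ of the groups, deterministically, online and in polynomial time. For every interpretation $\chi$ of the input, $\varphi$ has an extension $\chi'$ with*
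$$S(\chi')\le C\,S(\chi)\qquad\text{and}\qquad E(\chi')\le C\,E(\chi).$$

*Proof.* By Proposition 1, it suffices to prove (1) in the setting of Section 3.3.3. We give each epoch a name at each of its positions.

A transient epoch uses the names of Section 3.3.2. By Lemmas 5 and 8, it has $O(1+F)$ changes of name and $O(\alpha(1+F))$ mismatches.

For a permanent epoch, we apply Section 3.3.2 afresh, replacing $j$ by the least $j'\ge0$ with $\nu(I)\le2^{j'-8}$. Every heavy group within 51 of the center is now in the run. So the first heavy round has no base, and no spell can have type Adopt. By Lemma 6(c), there is at most one spell and no eviction.

We use the color of that spell as the name throughout $[1,N]$, or $\bot$ if the run is empty. This color was used at most $16\cdot2^{j'}$ times before the run. With Lemma 5, there are $O(2^{j'})$ mismatches, which is $O(\nu(I))$ if $\nu(I)\ge1$. If $\nu(I)=0$, then $j'=0$, the run is exactly the set of good groups, and its color is new. In that case Lemma 3(c) shows that there is no mismatch.

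Define $\chi'$ by giving the members of $M_a(g)$ the current name of the epoch of $a$. An individual switches only if it switches in $\chi$, if its epoch ends, or if the name changes. By Lemma 9,
$$S(\chi')=O(S+E/\alpha).$$

At $g$, the members of $M=M_a(g)$ make $|M\setminus g|$ errors if $\varphi_0(g)$ equals the name, and $|M\cap g|$ errors otherwise. There are three cases.

- If $g$ is a mismatch, there are at most $2|x|$ errors.
- If $g$ is good and not a mismatch, then $d(g,M)\le5/4$. So $|M\setminus g|\le e_a(g)$.
- If $g$ is neither good nor a mismatch, then $d(g,M)>3/4$. So $|M\cap g|\le134\,e_a(g)$.

Summing and using Lemmas 7(a) and 9,
$$E(\chi')=O\Big(E+\alpha\sum_{\text{transient}}|x|(1+F)+\sum_{\text{permanent}}|x|\,\nu(I)\Big)=O(\alpha S+E).$$
This proves (1). □

**Corollary 11.** *The coloring $\varphi$ of Algorithm SC satisfies, for all $\alpha,\beta_1,\beta_2>0$ simultaneously,*
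$$\mathrm{cost}(\varphi)\le2C\max\Big\{\frac{\mu_1}{\mu_2},\frac{\mu_2}{\mu_1}\Big\}\mathrm{OPT},\qquad\mu_k=\min\{\alpha,\beta_k\}.$$
*If every individual is observed at every time, then also $\mathrm{cost}(\varphi)\le4C\max\{1,\mu_1/\mu_2\}\,\mathrm{OPT}$.*

*Proof.* Apply Theorem 10 to an optimal interpretation with $S$ switches and $E$ errors. Repair every error whose price exceeds $\alpha$. This gives
$$\mathrm{cost}(\varphi)\le C\alpha S+2C\max\{\mu_1,\mu_2\}E,$$
while $\mathrm{OPT}\ge\alpha S+\min\{\mu_1,\mu_2\}E$. Under full observation, every absent individual is visiting another group at that time. So $\mathrm{OPT}\ge\alpha S+\mu_2E/2$. □

## 4. PRACTICAL ISSUES

We now ask whether a simpler method, or a stronger guarantee, is possible.

### 4.1 Dynamic Programming after Matching

The dynamic program cannot repair the colorings of [13]. Observe the partition $123\,|\,456$ for $m$ steps, then $234\,|\,156$, then $345\,|\,126$, and then $456\,|\,123$ for $m$ steps. Maximum matchings and optimal path covers link the first-listed groups, so the two communities exchange colors.

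With costs $(\alpha,\beta_1,\beta_2)=(m,1,1)$, every individual then pays at least $m$. Keeping the original two communities costs 8 in total. So the loss is linear in $\alpha$, even with full observation and $\beta_1=\beta_2$.

### 4.2 Unbalanced Costs

The first bound of Corollary 11 has the best possible dependence on the imbalance, regardless of running time or knowledge of the future.

**Proposition 12.** *For every integer $w\ge2$, there are an input and two cost settings with $\max\{\mu_1/\mu_2,\mu_2/\mu_1\}=w$ such that every coloring of the groups has ratio at least $w$ in one of them.*

*Proof.* Observe the group $\{1,2\}$ for $w$ steps and then the group $\{1\}$ once. Take the settings $(w,1,w)$ and $(w,w,1)$. In both, $\mathrm{OPT}\le1$. In the first we use one color and pay one absence. In the second we give the last group a new color and pay one visit.

If a coloring uses several colors, then individual 1 must switch or visit, which costs at least $w$ in the first setting. If it uses one color, then individual 2 must switch, be absent, or visit $w$ times. This costs at least $w$ in the second setting. □

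### 4.3 The Need for Memory

One might name each group by a fixed function of its members, for example by its top-ranked member as in min-wise hashing [2]. No such function serves all switching costs.

**Proposition 13.** *For every $m\ge2$, there is an input with $2m$ individuals on which every valid coloring that gives equal sets equal colors has ratio at least $(m-1)/16$ for some $\alpha$, with $\beta_1=\beta_2=1$.*

*Proof.* Let $A_k=\{k+1,\dots,k+m\}$. Observe $A_0$ and $A_m$ at time 1. Then, in stage $k=0,\dots,m-1$, observe $A_k$ and $A_{k+1}$ alternately, in $2^{k+1}$ blocks of $4^{m-k}$ steps each.

By validity, $A_k$ and $A_{k+1}$ have different colors for some $k$. Set $\alpha=4^{m-k}$. In stage $k$, each of their $m-1$ common members pays at least $\alpha$ per pair of blocks. The total is at least $(m-1)2^k\alpha$.

For comparison, start with the communities $A_0$ and $A_m$. Give all later groups the color of the first. Let its membership follow these groups through stage $k$ and stay fixed afterwards. This takes at most $8\cdot2^k$ switches. The number of errors is at most
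$$\sum_{s\ge1}2s\cdot2^{k+s+1}4^{m-k-s}=8\cdot2^k\alpha.$$
So $\mathrm{OPT}\le16\cdot2^k\alpha$. □

## 5. CONCLUSIONS

When absences and visits have comparable costs, the communities of a dynamic network can be named once, as the groups are observed, so that the names are within a constant factor of optimal at every time scale. Under full observation it suffices that absences cost at most a constant times visits. The choice of a time scale can then be left entirely to the second stage, which decides who belongs to each community.

The constant in our proof is large, and we have neither optimized it nor tested the algorithm on data. It remains open how small the constant can be, how much of the past must be stored, and whether a similar theorem holds when each snapshot is an arbitrary graph.
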